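# The Adaptivity Gap of Route Planning with Earliness and Lateness Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A driver who is penalized for both early and late arrival can read the clock at every junction and use the rest of the trip to cancel the noise met so far. We ask by what factor such a driver, using at most $n$ edges with independent travel times, can beat the best fixed route with the best departure time. For quadratic cost and Gamma travel times with arbitrary widths and shapes in a fixed interval $[a_0,a]$, the worst-case factor is $(1+o(1))K_a\,n^{-a/2}e^{2\sqrt{an}}$, with an explicit constant $K_a$. We also treat the costs $|t|^p$, $p\ge1$, when each travel time is a scaled copy of one random variable with positive mean, unbounded upper tail and finite moments of all orders. There, an integral of the quantiles gives the logarithm of the factor asymptotically. In every such case the factor is superpolynomial and subexponential in $n$.

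**Keywords:** route planning under uncertainty, adaptivity gap, departure time, Gamma distribution, large deviations.

## Introduction

This paper measures what a driver loses by committing to a route in advance. The setting is that of Nikolova, Brand and Karger (2006). Travel times are independent, the cost penalizes arrival on either side of a deadline, and the driver chooses her departure time as well as her route. Under quadratic cost those authors obtain a simple solution: take the path of least variance, and leave its mean travel time before the deadline. They propose Gamma travel times as a physically valid model, and they leave the comparison with adaptive solutions open.

The earliness penalty gives adaptivity a special role. Suppose that the first edge takes zero or one minute, and is followed by a choice between deterministic edges of zero and one minute. Every fixed route has positive variance, yet a driver with a clock is always exactly on time. So the ratio of the two costs can be infinite.

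This example needs a road that takes time without adding noise. What happens when every correction is itself noisy in proportion to its length? The driver must then approach the deadline in shrinking steps. She must keep each step short, since time that has been spent cannot be recovered. We determine how much she can gain in this way.

### Related Work

Adaptive routing has mostly been studied algorithmically, often for the probability of arriving on time (Fan, Kalaba & Moore 2005), (Flajolet, Blandin & Jaillet 2018). Niknami and Samaranayake (2014) use optimal policies to search for fixed paths, and Li and Deshpande (2011) approximate the best fixed path for several classes of utilities. Variance objectives in Markov decision processes are studied in (Mannor & Tsitsiklis 2011) and (Piribauer, Sankur & Baier 2022).

The worst ratio between fixed and adaptive solutions is called the *adaptivity gap*. It is constant for stochastic knapsack (Dean, Goemans & Vondrák 2008), and grows very slowly with the budget for stochastic orienteering (Bansal & Nagarajan 2013). We know of no earlier bound for two-sided arrival costs with a free departure time.

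Two results are closer to our methods. Aldous and Shepp (1987) show that the absorption time of a continuous-time Markov chain with $n$ transient states has squared coefficient of variation at least $1/n$. Such a chain cannot read a clock. In control with multiplicative noise, unrestricted corrections reduce the error geometrically (Ranade & Sahai 2019), while a sign constraint leads to value functions with separate coefficients on the two half-lines (Hu & Zhou 2005). Our Lemma 1 is a discrete version of the latter idea. Lemma 3 uses the standard relative entropy method for large deviation lower bounds (Dupuis & Ellis 1997).

### Our results

Let $R_n$ be the adaptivity gap for drivers who use at most $n$ edges. Theorem 1 determines $\log R_n$ asymptotically when all travel times are scaled copies of one variable with positive mean, unbounded upper tail and finite moments. Table 1 gives examples.

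| Distribution, before scaling | $\log R_n$ is asymptotic to |
|---|---|
| Gamma of shape $a$ and width 1, shifted by $s\ge0$ | $2\sqrt{(a+s)n}$ |
| Normal $N(\mu,\sigma^2)$, $\mu>0$ | $\big(3\mu n/(\sqrt2\,\sigma)\big)^{2/3}$ |
| Lognormal $e^{N(0,\sigma^2)}$ | $(\log n)^2/(2\sigma^2)$ |

*Table 1: The adaptivity gap under quadratic cost.*

Our main result, Theorem 2, determines $R_n$ itself up to a factor $1+o(1)$ for quadratic cost and Gamma edges with shapes in a fixed interval. For exponential edges it reads
$$R_n\sim\frac{e^{2\sqrt n}}{2e\kappa\sqrt n},\qquad \kappa\approx10.70 .$$
The difficulty is that a network with a large gap must be noisy along *every* path, including those kept for a driver who is already running late. The constant $\kappa$ is the price of getting through this compulsory noise safely.

These theorems do not limit the size of the network. Theorem 3 shows that in the Gamma model a two-lane chain with fewer than $2n$ edges already has gap $e^{\Omega(\sqrt n)}$.

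## Problem Statement & Preliminaries

A network is a finite directed graph with source $S$ and destination $T$. Parallel edges and cycles are allowed. Each traversal of an edge $e$ takes an independent time distributed as $Y_e$, and the trip ends on reaching $T$. The deadline is time 0, and arrival at time $t$ costs $|t|^p$ for a fixed $p\ge1$. We write $\tau$ for the time left until the deadline, and $\tau_\pm=\max(\pm\tau,0)$.

Let $F$ be the least expected cost of a fixed route and departure time. For $p=2$ this is the least variance of a route. An *$n$-edge plan* consists of a departure time and a rule that chooses each edge from the travel times seen so far, reaching $T$ within $n$ edges. Its *cost* is its expected penalty. For a class of networks,
$$R_n=\sup\frac{F}{\text{cost of the plan}},$$
where the supremum ranges over networks in the class with $F>0$ and over their $n$-edge plans.

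### Travel Time Distributions

We consider two classes.

1. **Proportional networks.** Fix a random variable $\xi$ with mean $\mu>0$ and finite moments of all orders, which is unbounded above. Each $Y_e$ is distributed as $b_e\xi$ for some *width* $b_e\ge0$.
2. **Gamma networks.** Fix $0<a_0\le a$. Each $Y_e$ equals $b_eG$, where $b_e\ge0$ and $G$ has density $x^{a_e-1}e^{-x}/\Gamma(a_e)$ for some *shape* $a_e\in[a_0,a]$. Its mean is $a_eb_e$ and its variance is $a_eb_e^2$. In this class, $\xi$ denotes a Gamma variable of shape $a$ and width 1.

Zero widths are only a convenience. Our constructions are acyclic, and replacing their zero widths by tiny positive ones changes the costs arbitrarily little.

In both classes, each edge has a $b\ge0$ such that
$$E\varphi(Y_e)\ge E\varphi(b\xi)\quad\text{for all convex }\varphi. \tag{1}$$
In the Gamma case, write $\xi=G+G'$ with $G'$ an independent Gamma variable of shape $a-a_e$. Then $E[G\mid\xi]=(a_e/a)\xi$, and Jensen's inequality gives (1).

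### The Cost with a Free Choice of Edges

Define $J_0=1$ and
$$W_k(\tau)=J_k\tau_+^p+\tau_-^p,\qquad J_{k+1}=\inf_{b\ge0}E\,W_k(1-b\xi). \tag{2}$$
Taking $b=0$ shows that $J_k$ is nonincreasing. Since $W_k\ge J_kW_0$, we have $J_{k+1}\ge J_kJ_1$. Also $J_1>0$ because $\xi$ is not constant, so every $J_k$ is positive.

A *$k$-stage menu* is a chain of $k$ bundles of parallel edges, each edge distributed as a nonnegative multiple of $\xi$.

**Lemma 1.** *(i) In either class, a driver with time $\tau$ left and at most $k$ edges to go has expected cost at least $W_k(\tau)$.*

*(ii) Let $\varepsilon>0$, and let the time left $\tau$ be random with $E|\tau|^p<\infty$. There is a $k$-stage menu on which the driver achieves expected cost at most $E\,W_k(\tau)+\varepsilon$.*

**Proof.** We first check that
$$\inf_{b\ge0}E\,W_k(\tau-b\xi)=W_{k+1}(\tau).$$
For $\tau>0$ this is (2) after scaling. For $\tau\le0$, convexity gives $E\,W_k(\tau-b\xi)\ge W_k(\tau-b\mu)\ge|\tau|^p$, with equality at $b=0$. Part (i) now follows by induction from (1) and the convexity of $W_k$.

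For (ii), let $B_1\subset B_2\subset\cdots$ be finite sets that contain 0 and exhaust the nonnegative rationals. Let $V_k^j(\tau)\le|\tau|^p$ be the optimal cost on the menu with widths $B_j$. Then $V_{k+1}^j(\tau)=\min_{b\in B_j}EV_k^j(\tau-b\xi)$. By induction on $k$, dominated convergence and continuity in $b$, the functions $V_k^j$ decrease pointwise to $W_k$ as $j\to\infty$. One more application of dominated convergence proves the claim. □

## The Gap for Proportional Travel Times

Define the upper quantiles of $\xi$ and their integral by
$$q(l)=\min\{x\ge0:\Pr(\xi>x)\le e^{-l}\},\qquad \Lambda(L)=\int_0^Lq(l)\,dl .$$

**Theorem 1.** *For proportional networks and cost $|t|^p$, we have $\log R_n\sim L_n$, where $L_n$ is defined by*
$$\Lambda(L_n)=p\mu n .$$
*The same holds if the fixed route must use the plan's departure time. Moreover, $\log n=o(L_n)$ and $L_n=o(n)$.*

**Proof.** Unboundedness gives $q(l)\to\infty$, so $L_n=o(n)$. Markov's inequality gives $q(l)\le\|\xi\|_m e^{l/m}$ for every $m$, so $q(l)=e^{o(l)}$. Hence $p\mu n\le L_nq(L_n)=e^{o(L_n)}$, which shows $\log n=o(L_n)$.

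Put $\lambda_k=-\log J_k$. We prove that $\lambda_n\sim L_n$ and then that $\log R_n\sim\lambda_n$.

*The recursion.* The quantity $E(1-b\xi)_+^p$ is at least $1-p\mu b$ by convexity, and equals $1-p\mu b+o(b)$ as $b\to0$. Also $E(b\xi-1)_+^p\le E|b\xi|^{p+1}=o(b)$. If $J_k$ were bounded away from zero, one fixed small $b$ would reduce it by a constant factor at every step. Thus $\lambda_k\to\infty$.

Fix $0<\varepsilon<1/4$. Take $x=q((1+\varepsilon)\lambda_k)$ and $b=1/x$. For large $k$, Hölder's inequality gives
$$E(b\xi-1)_+^p\le E[\xi^p;\,\xi>x]=O\big(e^{-(1+\varepsilon/2)\lambda_k}\big)=o(J_k/x).$$
Hence $\lambda_{k+1}-\lambda_k\ge(p\mu-o(1))/x$, so $\Lambda((1+\varepsilon)\lambda_k)$ grows by at least $(1+\varepsilon)p\mu-o(1)$ per step. Therefore $(1+\varepsilon)\lambda_n\ge L_n$ for large $n$.

Now take $x=q((1-\varepsilon)\lambda_k)$. For large $k$, every $b\ge(1+\varepsilon)/x$ satisfies
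$$E(b\xi-1)_+^p\ge\varepsilon^p\Pr(\xi\ge x)\ge\varepsilon^pe^{-(1-\varepsilon)\lambda_k}>J_k .$$
Only smaller $b$ matter in (2), so $\lambda_{k+1}-\lambda_k\le(1+2\varepsilon)p\mu/x$ for large $k$. In particular, eventually $(1-2\varepsilon)\lambda_{k+1}\le(1-\varepsilon)\lambda_k$. Thus $\Lambda((1-2\varepsilon)\lambda_k)$ eventually grows by at most $(1-4\varepsilon^2)p\mu$ per step, and $(1-2\varepsilon)\lambda_n\le L_n$ for large $n$.

*Upper bound on the gap.* Let $d=\min_tE|\xi-t|^p>0$, and consider an $n$-edge plan of cost $c$. Let $b_i$ be the width of its $i$th edge and $\tau_i$ the time left after that edge, with $b_i=0$ after arrival. Lemma 1 gives $c\ge J_nE|\tau_i|^p$ for $0\le i\le n$. Conditioning on the past gives $E|\tau_i|^p\ge d\,Eb_i^p$ for $i\ge1$.

Hence $|\tau_0|\le(c/J_n)^{1/p}$, and some route taken by the plan has $\sum_ib_i\le n(c/(dJ_n))^{1/p}$. Fix that route and keep the departure time. By Minkowski's inequality, its expected cost is at most
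$$\Big(|\tau_0|+\|\xi\|_p\sum_ib_i\Big)^p=O(n^pc/J_n).$$
So $\log R_n\le\lambda_n+O(\log n)$ in both versions of the problem.

*Lower bound on the gap.* Take one edge of width 1 followed by an $(n-1)$-stage menu. Conditioning on the later edges shows that $F\ge d$. Depart with $\tau_0=q(2\lambda_{n-1})=e^{o(\lambda_{n-1})}$. By Cauchy–Schwarz,
$$E\,W_{n-1}(\tau_0-\xi)\le J_{n-1}E|\tau_0-\xi|^p+\|\xi\|_{2p}^p\,e^{-\lambda_{n-1}}\le e^{-(1-o(1))\lambda_n}.$$
Lemma 1(ii) supplies a menu whose cost is at most twice this. □

Any cost function lying between two positive multiples of $|t|^p$ has the same gap up to a constant factor. The theorem therefore also covers linear penalties with different rates for earliness and lateness.

**Remark 1.** *Re-planning does not close the gap. Consider a navigator that picks the best fixed route and departure time, and then recomputes the best fixed route at every node. Add to any network a direct edge from $S$ to $T$ whose optimal cost is slightly below $F$. The navigator takes this edge and has no further decision to make.*

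## The Exact Asymptotics for Gamma Travel Times

From now on $p=2$ and the networks are Gamma networks. Write $X=2\sqrt{an}$. Let
$$A=\min_{0<s<1}\frac{-\log(1-s)}{s^2}\approx2.4554,$$
and let $s_*$ attain the minimum. The first four terms of the series for the logarithm show that $A>2$. Define
$$\kappa=4A\exp\left(\int_{1/2}^1\frac{2(1-g)(2g-1)}{g^2(A-2+2g)}\,dg\right)\approx10.70 .$$

**Theorem 2.** *Fix $0<a_0\le a$. For quadratic cost and Gamma networks with shapes in $[a_0,a]$,*
$$R_n\sim\frac{1}{\kappa XJ_n}\sim\frac{\Gamma(a+1)\,e^{(3a-5)/2}}{\kappa}\cdot\frac{e^{2\sqrt{an}}}{(4an)^{a/2}} .$$
*The lower bound is attained asymptotically by acyclic networks in which all shapes equal $a$.*

The second equivalence comes from the following calculation, which is carried out in the appendix.

**Lemma 2.** *$J_n\sim X^{a-1}e^{-X-(3a-5)/2}/\Gamma(a+1)$. Consequently, uniformly for $0\le i=O(X)$,*
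$$J_{n-i}=(1+o(1))\,J_n\,e^{2ai/X}. \tag{3}$$

**Remark 2.** *Let $Y$ be the total travel time of an $n$-edge plan, with $EY>0$. Lemma 1 implies that the infimum of $\operatorname{Var}(Y)/EY^2=\min_{\tau>0}E(\tau-Y)^2/\tau^2$ over networks and plans is $J_n$. For exponential stages, a clock thus lowers the Aldous–Shepp bound $1/n$ to $(1+o(1))e^{1-2\sqrt n}$.*

It remains to prove the first equivalence. Both bounds use the same coordinates. Suppose that the driver has time $\tau>0$ left, must still traverse edges of total variance at least $v/X$, and chooses an edge of width $b$. Put
$$y=\frac{4Av}{\tau^2},\qquad \gamma=\frac{bX}{\tau}. \tag{4}$$
We will see that a good plan must essentially keep $y\le1$ and $\gamma\le g(y)$, where
$$g(y)=\tfrac12\Big(1+\sqrt{(1-y)_+}\Big).$$
For $0\le y\le3/2$ define
$$D(y,\gamma)=4A\gamma^2-2\gamma y,\qquad H(y)=\int_0^y\frac{2(1-g(s))}{D(s,g(s))}\,ds .$$

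For $y\le1$, writing $g=g(y)$, we have $y=4g(1-g)$ and $D(y,g)=4g^2(A-2+2g)\ge A-1$. For $y\ge1$ we have $D(y,g(y))=A-y$. Thus $H$ is continuously differentiable and nondecreasing, and $H'<1$ on $[0,1]$. Substituting $y=4g(1-g)$ in the integral gives $\kappa=4Ae^{H(1)}$. Since $H(y)-\log y$ decreases on $(0,1]$,
$$\log(4A/y)+H(y)\ge\log\kappa\qquad(0<y\le1). \tag{5}$$

### Networks with a Large Gap

The network has a main road that follows the curve $\gamma=g(y)$, with a side road at every node for a driver who falls behind.

Let $y(t)$ solve $y'=-D(y,g(y))$ with $y(0)=1$. It reaches 0 at the finite time $t_*=\int_0^1dy/D(y,g(y))$. On $[0,t_*]$ put
$$r(t)=2\sqrt A\,\exp\Big(-\int_0^tg(y(s))\,ds\Big),\qquad \beta=g(y)\,r,\qquad v=\frac{yr^2}{4A}.$$
The function $\beta$ is continuous and positive. Direct calculation gives
$$r'=-\beta,\qquad v'=-\beta^2,\qquad v(0)=1,\qquad v(t_*)=0,$$
$$\frac r\beta-\frac{Av}{\beta^2}=1,\qquad r(t_*)^2e^{2t_*}=4Ae^{H(1)}=\kappa . \tag{6}$$

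**Proof of the lower bound in Theorem 2.** All edges have shape $a$. Let $k=\lceil Xt_*/a\rceil$ and $t_i=\min(ai/X,t_*)$. The main road has nodes $0,\dots,k$, where node 0 is $S$, and its $i$th edge has width $b_i=\beta(t_{i-1})/X$. Riemann sums give, uniformly in $i$,
$$\sum_{j\le i}ab_j=r(0)-r(t_i)+o(1),\qquad w_i:=\sum_{j>i}ab_j^2=\frac{v(t_i)+o(1)}X .$$

At each node $i\ge1$, attach a side road of $k_i=\lceil w_i/(as_*^2b_i^2)\rceil$ edges of width $s_*b_i$. Follow it by a menu of $n-i-k_i$ stages ending at $T$. Here $k_i=O(X)$ and $k_k=0$. Every route has $n$ edges and variance at least $w_0$, so $F\ge(1-o(1))/X$.

Fix $\varepsilon>0$. The driver departs with $\tau_0=r(0)+3\varepsilon$. She leaves the main road at the first node $i$ where $\tau_i<r(t_i)+2\varepsilon$, or at node $k$ if there is none. Let $\tau'$ be her time left on entering a menu, and let $m$ be its number of stages. By Lemma 1(ii), the menus can be chosen so that her cost is at most
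$$E[J_m(\tau')_+^2]+E(\tau')_-^2+o(J_n).$$

The main road has variance $O(1/X)$. By Kolmogorov's inequality, with probability $1-o(1)$ she reaches node $k$ with $\tau_k\le r(t_*)+4\varepsilon$. In every case $\tau'\le\tau_0$ and, by (3), $J_m=O(J_n)$. The first term is therefore at most
$$(1+o(1))\,J_n\,e^{2t_*}(r(t_*)+4\varepsilon)^2 .$$

For the second term, let $Z_i$ be the total time of main edge $i$ and side road $i$, and evaluate $r,\beta,v$ at $t_{i-1}$. If she leaves at node $i$, then $\tau_{i-1}\ge r+2\varepsilon$, so $(\tau')_-\le(Z_i-r-2\varepsilon)_+$. Take $\theta=(1-1/X)/b_i$. The definition of $s_*$ gives
$$Ee^{\theta Z_i}\le X^a(1-s_*)^{-ak_i}=X^ae^{Aas_*^2k_i}=\exp\big(XAv/\beta^2+o(X)\big).$$
For large $X$ we have $\theta\ge2$, and hence $z_+^2\le e^{\theta z}$ for all $z$. By (6),
$$E(Z_i-r-2\varepsilon)_+^2\le\exp\big(-X(1+2\varepsilon/\beta)+o(X)\big).$$
Since $J_n=e^{-X+o(X)}$, the sum over the $O(X)$ nodes is $o(J_n)$. Letting $\varepsilon\to0$ and using (6) gives $\liminf R_nXJ_n\ge1/\kappa$. □

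### Compulsory Noise Forces Lateness

For the upper bound, we first show that no policy can get through a given amount of variance without some risk of being late.

**Lemma 3.** *Fix $M\ge1$, and let $\tau\in[0,M]$ and $v\in[1/M,M]$. Suppose that a driver has at most $\tau$ time left, and that every route from her node to $T$ has variance at least $v/X$. Then under any plan her expected cost is at least*
$$\exp\Big(-X\Big(\frac{\tau^2}{4Av}+o(1)\Big)\Big),$$
*uniformly as $X\to\infty$.*

**Proof.** Call an edge *long* if its width exceeds $X^{-0.9}$. A long edge takes more than $M+1$ time with probability $e^{-o(X)}$.

Fix $0<\varepsilon<1$ and put $\bar\tau=\tau+\varepsilon$. For the $i$th edge driven, with shape $a_i$ and width $b_i$, let $u_i=\max(1,b_i\bar\tau X/v)$. Stop as soon as the driver is about to enter a long edge, or the sum $m=\sum a_ib_iu_i$ over completed edges reaches $\bar\tau$. Since $m\ge(\bar\tau X/v)\sum a_ib_i^2$, we stop no later than her arrival.

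Let $P$ be the law of the stopped history. Let $Q$ be its law when each width $b_i$ is replaced by $b_iu_i$ and the decision rule is unchanged. Before stopping, $b_iu_i=O(X^{-0.8})$, so finally $m\le\bar\tau+o(1)$.

Under $Q$, the elapsed time minus $m$ is a martingale with final variance $E_Q\sum a_i(b_iu_i)^2=o(1)$. Let $\mathcal E$ be the event that we stop at a long edge or with elapsed time at least $\tau+\varepsilon/2$. Chebyshev's inequality gives $Q(\mathcal E)=1-o(1)$.

The $i$th edge contributes $a_i(u_i-1-\log u_i)$ to the relative entropy of $Q$ with respect to $P$. For $u\ge1$,
$$u-1-\log u=\max_{0\le s<1}\big(su+\log(1-s)\big)\le\max_s\,(su-As^2)=\frac{u^2}{4A}.$$
The contribution is zero if $u_i=1$, and otherwise it is at most $a_ib_iu_i\cdot\bar\tau X/(4Av)$. By the chain rule,
$$\mathrm{KL}(Q\|P)\le X\big(\bar\tau^2+o(1)\big)/(4Av).$$
The data processing inequality gives $Q(\mathcal E)\log(1/P(\mathcal E))\le\mathrm{KL}(Q\|P)+\log2$.

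Given $\mathcal E$, the driver is late by at least $\varepsilon/2$ with probability $e^{-o(X)}$. Her cost is thus at least $(\varepsilon^2/4)\exp(-X\bar\tau^2/(4Av)-o(X))$. As $\varepsilon$ is arbitrary, the lemma follows. □

Fix $0<\eta\le1/4$. In the coordinates (4), call a step *safe* if $y\le1+\eta$ and $\gamma\le g(y)+\eta$.

**Corollary 1.** *Fix $M\ge1$. An unsafe step from a state with $\tau,v\in[1/M,M]$ has conditional expected cost at least $\exp(-X(1-\eta^2/4+o(1)))$.*

**Proof.** If $y>1+\eta$, Lemma 3 gives the exponent $1/y\le1-\eta^2/4$. If the edge is long, the cost is at least $e^{-o(X)}$.

Otherwise $\gamma>g+\eta$, where $g=g(y)$, and the edge reduces $v$ by $o(1)$. Put $\bar y=\min(y,1)=4g(1-g)$ and $\rho=\bar y/(2\gamma)\le1$. The edge takes at least $(1-\rho)\tau$ time with probability at least $\exp(-X(1-\rho)/\gamma-o(X))$. Applying Lemma 3 after this event gives, up to $o(1)$, the exponent
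$$\frac{1-\rho}\gamma+\frac{\rho^2}y\le\frac1\gamma-\frac{\bar y}{4\gamma^2}=1-\frac{(\gamma-g)(\gamma+g-1)}{\gamma^2}\le1-\Big(\frac{\gamma-g}\gamma\Big)^2\le1-\frac{\eta^2}4 .$$
The last two inequalities use $1/2\le g\le1$. □

### No Network Has a Larger Gap

**Proof of the upper bound in Theorem 2.** Scale time so that $F=1/X$. Suppose that for some $0<\kappa'<\kappa$ and infinitely many $n$, there is an $n$-edge plan of cost at most $\kappa'J_n$.

Let its $j$th edge have shape $a_j$, width $b_j$ and travel time $b_jG_j$. Put $v_i=1-X\sum_{j\le i}a_jb_j^2$. After $i$ edges, every continuation has variance at least $v_i/X$. In particular, the trip is not over while $v_i>0$. Following (4), let $y_i=4Av_i/\tau_i^2$ and $\gamma_j=b_jX/\tau_{j-1}$.

Lemma 1 gives $\tau_0^2\le\kappa$, and Lemma 3 gives $\tau_0\ge2\sqrt A-o(1)$. Hence $4A/\kappa\le y_0\le1+o(1)$.

Choose a small $\delta\in(0,4A/\kappa)$ and put $K=\log\kappa/(1-g(\delta))$. Then choose a small positive $\eta\le(1-g(\delta))/2$. Let $N$ be the first $i$ at which one of the following holds:

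1. $y_i\le\delta$;
2. $i\ge KX/a$;
3. $\tau_i\le0$, or the next step is unsafe.

Every step $j\le N$ has $\gamma_j\le g(\delta)+\eta<1$.

*With high probability we stop by rule 1 or 2.* With probability $1-o(1)$, we have $G_j\le X^{1/4}$ for all $j\le N$, and $\sum_{j\le N}G_j\le2KX$. We work on this event. Since $\tau_j=\tau_{j-1}(1-\gamma_jG_j/X)$, we get $\tau_0e^{-3K}\le\tau_i\le\tau_0$ for $i\le N$. Whenever $y_i>\delta$, both $\tau_i$ and $v_i$ therefore lie in $[1/M,M]$, for some $M$ that depends only on $\delta$.

The plan costs at most $e^{-X+o(X)}$. By Corollary 1, applied to the first unsafe step from such a state, the probability that any such step occurs is $o(1)$.

*A potential function.* For $j\le N$, writing $y=y_{j-1}$ and $\gamma=\gamma_j$,
$$\log\tau_j^2-\log\tau_{j-1}^2=-\frac{2\gamma G_j}X+O(X^{-3/2}),$$
$$y_j=\frac{y-4Aa_j\gamma^2/X}{(1-\gamma G_j/X)^2}=y+\frac{2\gamma yG_j-4Aa_j\gamma^2}X+O(X^{-3/2}).$$
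The increments of $y_j$ are uniformly $o(1)$, their absolute values sum to $O(1)$, and $y_j$ stays in $(0,3/2)$. Define
$$\Phi_j=\log\tau_j^2+\frac{2aj}X+H(y_j).$$
The uniform continuity of $H'$, together with $a_j\le a$, yields
$$\begin{aligned}\Phi_N-\Phi_0\ \ge\ &\sum_{j\le N}\frac{a_j}X\Big[2(1-\gamma_j)-H'(y_{j-1})D(y_{j-1},\gamma_j)\Big]\\&+\sum_{j\le N}\frac{2\gamma_j\big(y_{j-1}H'(y_{j-1})-1\big)}X\,(G_j-a_j)-o(1).\end{aligned}$$
The second sum is a stopped martingale with variance $O(1/X)$, so it tends to zero in probability.

The bracket in the first sum is concave in $\gamma_j$. It equals 2 at $\gamma_j=0$ and, by the definition of $H$, vanishes at $\gamma_j=g(y_{j-1})$. Its derivative in $\gamma_j$ is bounded on the range in question. For a safe step it is therefore at least $-c_0\eta$, with $c_0$ an absolute constant.

Finally, $\tau_0^2=4A/y_0$, so (5) gives $\Phi_0\ge\log\kappa-o(1)$. Hence, with probability $1-o(1)$,
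$$\Phi_N\ge\log\kappa-c_0K\eta-o(1).$$

*Conclusion.* If we stop by rule 1, it follows that
$$\log\tau_N^2+\frac{2aN}X\ge\log\kappa-H(\delta)-c_0K\eta-o(1). \tag{7}$$
If we stop by rule 2, the same martingale estimate without $H$ bounds the left side from below by
$$\log\tau_0^2+2K(1-g(\delta)-\eta)-o(1)\ge\log\kappa-o(1).$$
So (7) holds with probability $1-o(1)$. By Lemma 1 and (3), the plan costs at least
$$E[J_{n-N}\tau_N^2]\ge(1-o(1))\,\kappa\,e^{-H(\delta)-c_0K\eta}J_n .$$
Taking first $\delta$ and then $\eta$ small enough makes this exceed $\kappa'J_n$, a contradiction. Thus $\limsup R_nXJ_n\le1/\kappa$. □

## Small Networks

The menus above may have many parallel edges. We now show that two lanes suffice for the order of the exponent. The graph is the chain used by Nikolova, Brand and Karger (2006) in their reduction from Subset Sum, with one edge removed.

**Theorem 3.** *For quadratic cost and shapes in a fixed interval $[a_0,a]$, the largest adaptivity gap of an acyclic Gamma network with at most $m$ edges is $e^{\Theta(\sqrt m)}$.*

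**Proof.** Every plan uses at most $m$ edges, so Theorem 2 gives the upper bound.

For the lower bound, let $n=\lfloor m/2\rfloor$ be large, and put $\ell=\sqrt n$ and $\alpha=1-1/\ell$. Stage $i=0,\dots,n-1$ has a slow edge taking time $\alpha^iG_i$, where $G_i$ has shape $a$ and width 1. Every stage except the first also has a parallel edge of width zero. Thus $F=a$.

Let $\tau_i$ be the time left before stage $i$, and put $z_i=\tau_i/\alpha^i-a\ell/2$. The driver departs with $z_0=0$ and takes the slow edge exactly when $z_i\ge0$. Then
$$z_{i+1}=\big(z_i+a/2-G_i\mathbf 1[z_i\ge0]\big)/\alpha .$$
Consider the band $|z|\le a\ell/4$. From a negative point of the band, $z_i\le z_{i+1}\le a$. From a nonnegative point,
$$-2G_i\le z_{i+1}\le z_i+(3a/4-G_i)/\alpha .$$
Leaving the band therefore requires some $G_i>a\ell/8$, or an interval of stages on which $\sum(3a/4-G_i)>a\ell/8-a/2$.

Choose a fixed $\theta>0$ with $Ee^{\theta(3a/4-G_i)}\le1$. Exponential Markov inequalities and a union bound over at most $n^2$ intervals show that the driver leaves the band with probability $e^{-\Omega(\ell)}$.

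If she stays in it, then $|\tau_n|\le a\ell\alpha^n\le a\ell e^{-\ell}$. Since $E\tau_n^4$ is polynomially bounded, Cauchy–Schwarz bounds the contribution of the other event by $e^{-\Omega(\ell)}$. The cost is therefore $e^{-\Omega(\sqrt n)}$. □

## Discussion

With a two-sided penalty, the best fixed route can be worse than an adaptive plan by a superpolynomial factor, even when every edge has the same coefficient of variation. The upper tail of the travel time governs the factor, because it limits how close to the deadline a driver can safely aim. For quadratic cost and Gamma edges with shapes in a fixed interval, we have found the factor up to $1+o(1)$.

A large gap needs roads of very different lengths. The noise of the last edge is never corrected, so under quadratic cost every plan pays at least the smallest variance of an edge into $T$.

Our results do not cover the quadratic+exponential cost, correlated edges, or distributions that change over time. The best constant in the exponent of Theorem 3 also remains open.

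## Appendix

**Proof of Lemma 2.** The proof of Theorem 1 shows that $J_k\to0$. For large $k$, define $x=x_k$ as the large root of
$$J_k=x^{a-1}e^{-x}/\Gamma(a+1).$$
With $b=1/z$, the expression minimized in (2), divided by $J_k$, is
$$1-\frac{2a}z+\frac{a(a+1)}{z^2}+\frac{1-J_k}{J_kz^2}\,E(\xi-z)_+^2 .$$
Here
$$E(\xi-z)_+^2=\frac{e^{-z}}{\Gamma(a)}\int_0^\infty u^2(z+u)^{a-1}e^{-u}\,du=\frac{2z^{a-1}e^{-z}}{\Gamma(a)}\big(1+O(1/z)\big).$$
For $z=x+s$ with $|s|\le1$, the expression therefore equals
$$1-\frac{2a}x+\frac{a(a+1)+2a(s+e^{-s})}{x^2}+O(x^{-3}).$$
For large $x$, its values at $s=\pm1$ exceed its value at $s=0$. It is convex in $b$, so its global minimum lies in this range. Since $\min_s(s+e^{-s})=1$,
$$\frac{J_{k+1}}{J_k}=1-\frac{2a}x+\frac{a^2+3a}{x^2}+O(x^{-3}).$$

Let $\Delta=x_{k+1}-x_k$ and $\nu=(3a-5)/2$. Taking logarithms gives
$$\Delta-(a-1)\log\Big(1+\frac\Delta x\Big)=\frac{2a}x+\frac{a^2-3a}{x^2}+O(x^{-3}),$$
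and hence
$$\Delta=\frac{2a}x\Big(1+\frac\nu x+O(x^{-2})\Big).$$
It follows that
$$(x_{k+1}-\nu)^2-(x_k-\nu)^2=4a+O(x_k^{-2}).$$
Summing gives first $x_k^2\sim4ak$, and then $(x_n-\nu)^2=4an+O(\log n)$. Thus $x_n=X+\nu+o(1)$, which is the formula for $J_n$.

Equation (3) follows because $2\sqrt{a(n-i)}=X-2ai/X+o(1)$ uniformly for $i=O(X)$. □
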